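# A ROOT n BANDWIDTH SELECTOR WITH A HEAVY-TAILED PILOT KERNEL

Claude

*Autonomous unpublished manuscript*

The root $n$ version of double smoothing with nonnegative kernels uses a pilot bandwidth $g=Cn^\nu h^\delta$ whose constant $C$ must be matched to the unknown curve. We ask which nonnegative pilot kernels make this matching unnecessary. The question is answered for an equally spaced circular design, a nonnegative main kernel and regularity conditions on both kernels. Let $\phi$ be the squared modulus of the Fourier transform of the pilot kernel. Under normal errors, some deterministic pilot of the above form gives the root $n$ rate for all nonconstant functions in a Sobolev space if and only if
$$\phi(t)-t\phi'(t)/\alpha=1+O(t^{9/2}),\qquad t\downarrow0,$$
for some $9/10\le\alpha<2$. Such kernels exist, and all of them have infinite variance. With them every $C>0$ gives the root $n$ rate, and suitable choices also give the efficient variance. Pilot kernels with a finite fourth moment cannot improve on $n^{-8/17}$, even if the power $h^\delta$ is replaced by a general, uniformly smooth deterministic link. The positive results carry over to density estimation on the line.

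*Keywords:* Bandwidth choice; double-smoothing; bandwidth factorization; heavy tails; smoothed cross-validation

## 1. INTRODUCTION AND MOTIVATION

Double smoothing (DS) estimates the bias of a smoother with bandwidth $h$ by applying the smoother to a pilot estimate with bandwidth $g$. It was studied by Müller [13] and by Härdle, Hall and Marron [9]; for a later modification see Beran, Feng and Heiler [1]. Its counterpart in density estimation is smoothed cross-validation (Hall, Marron and Park [7]). In that field the best relative rate of a bandwidth selector is $n^{-1/2}$ (Hall and Marron [6]), and the best constant is known (Fan and Marron [5]).

Higher order kernels and Fourier truncation achieve the root $n$ rate (Hall, Sheather, Jones and Marron [8]; Chiu [4]). Jones, Marron and Park [11] discovered that a nonnegative pilot also achieves it if $g=Cn^\nu h^{-2}$. Kim, Park and Marron [12] reached the best constant with selectors built from nonnegative kernel estimators.

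Heiler and Feng [10] carried the factorization of [11] over to DS. Their root $n$ result for nonnegative kernels needs one particular value of $C$. This value depends on the regression function, and they estimate it with local polynomials of orders 5 and 7. For arbitrary $C$, the best rate they obtain with nonnegative kernels is $n^{-8/17}$.

This suggests a question. Can the DS criterion be root $n$ consistent with a single nonnegative pilot kernel and a pilot bandwidth that does not depend on the data? We show that it can, and we determine the kernels for which it does.

The idea is simple. The minimizer depends on the criterion through its derivative in $h$. If the pilot damps the periodogram by $\phi(g\omega)$ and $g\propto h^{-4/\alpha}$, the leading term of this derivative is damped by $\psi(g\omega)$, where $\psi(t)=\phi(t)-t\phi'(t)/\alpha$. For a Gaussian pilot and $\alpha=2$, this removes one term of the Taylor series of $\phi$. If $\phi(t)=1-|t|^\alpha$ near zero, it removes all of them. A nonnegative kernel can have this property when $\alpha<2$, and then it has heavy tails. Thus the order of the pilot should be lowered below that of the main kernel.

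Section 2 gives the asymptotic expansion of the selector, and section 3 constructs the kernels. Section 4 contains the converse results. Section 5 treats density estimation, and section 6 concludes. Proofs are in the appendix.

## 2. THE DS PROCEDURE WITH A GENERAL NONNEGATIVE PILOT

Consider
$$Y_j=m(x_j)+\varepsilon_j,\qquad x_j=(j-0.5)/n,\quad 1\le j\le n.$$
The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment. As in Rice [14] and Chiu [4], the design is circular: $m(x)=\sum_{\omega\in2\pi\mathbb Z}m_\omega e^{i\omega x}$ has period one. Let $H^\beta$ be the space of such real functions with $\|m\|_\beta^2=\sum(1+\omega^2)^\beta|m_\omega|^2<\infty$, and put $\theta_j=\int_0^1(m^{(j)})^2$.

We take $n$ odd. From now on, sums over $\omega$ run through $\{2\pi k:|k|<n/2\}$. Write
$$y_\omega=n^{-1}\sum_jY_je^{-i\omega x_j}=\mu_\omega+e_\omega,\qquad \mu_\omega=Ey_\omega .$$
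Let the main kernel $K$ and the pilot kernel $L$ have Fourier transforms $\kappa$ and $\lambda$. The two smoothers convolve the rescaled kernels with the trigonometric interpolant of the data:
$$\hat m_h(x)=\sum_\omega\kappa(h\omega)y_\omega e^{i\omega x},\qquad \hat m_g(x)=\sum_\omega\lambda(g\omega)y_\omega e^{i\omega x}.$$

Put $Q=(1-\kappa)^2$, $\phi=|\lambda|^2$ and
$$v(h)=n^{-1}\sum_\omega\kappa(h\omega)^2,\qquad d(h)=n^{-1}\sum_\omega Q(h\omega)\phi(g\omega).$$
By Parseval's identity, the mean averaged squared error of $\hat m_h$ and its DS estimate are
$$M(h)=\sigma^2v(h)+\sum_\omega Q(h\omega)|\mu_\omega|^2,$$
$$\hat M(h)=\hat\sigma^2v(h)+\sum_\omega Q(h\omega)\phi(g\omega)|y_\omega|^2-(1-\Delta)\hat\sigma^2d(h),\qquad\Delta\in\{0,1\}.\tag{1}$$
This is the circular form of criterion (3) of [10]. Let $h_0$ and $\hat h$ minimize $M$ and $\hat M$ over $I_n=[1/n,1/\log n]$, with ties resolved measurably.

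Write $D=t\,d/dt$. We use the following assumptions.

- *A1* $K$ is a symmetric probability density with finite fourth moment, and $\kappa,\kappa',\kappa''$ are $O(t^{-2})$ at infinity.
- *A2* $L$ is a probability density and $\phi(t)=O(t^{-2})$ at infinity. On $(0,\infty)$, $\phi$ is twice continuously differentiable and $D^2\phi$ is bounded.
- *A3* $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$. Either $\hat\sigma^2=\sigma^2$, or $\hat\sigma^2=\sum l_\omega|y_\omega|^2$ with deterministic weights satisfying $l_\omega=O(\omega^2/n^2)$ uniformly for $|\omega|\le n^{1/6}$.
- *A4* $D^j\phi(t)=O(t^{-6})$ at infinity for $j=0,1,2$.

The Epanechnikov, quartic and Gaussian kernels satisfy A1 and A2. The circular version of Rice's difference-based estimator satisfies A3. A4 is needed only for the positive results.

With $K_j=\int x^jK$ and $R(K)=\int K^2$, we have $h_0\sim c_0n^{-1/5}$, where $c_0^5=\sigma^2R(K)/(K_2^2\theta_2)$. We say that $L$ is *of type* $(\alpha,q)$ if
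$$\phi(t)-D\phi(t)/\alpha=1+O(t^q)\qquad\text{as }t\downarrow0.\tag{2}$$

**THEOREM 1** *Assume A1–A4. Let $L$ be of type $(\alpha,q)$ with $\alpha\ge9/10$ and $q\ge4$. Let $m\in H^\beta$ be nonconstant, where $\beta=\max(17/4,\,2+q/2)$. Take*
$$g=Cn^{-\gamma}(n^{1/5}h)^{-4/\alpha},\tag{3}$$
*with any $C>0$ and $0<\gamma\le1/9$. If $\alpha\ge1$, any $0<\gamma<1/5$ is allowed. Then*
$$\frac{\hat h-h_0}{h_0}=\frac{\hat\sigma^2-\sigma^2}{5\sigma^2}-\frac{2W_n}{5\theta_2}+O_p(r_n)+o_p(n^{-1/2}),\tag{4}$$
*where $W_n=\sum\omega^4\bar\mu_\omega e_\omega$ satisfies $\sqrt n\,W_n\to N(0,\sigma^2\theta_4)$ in distribution, and*
$$r_n=n^{-q\gamma}+n^{-2/5-\alpha\gamma}+n^{9\gamma/2-1}+\Delta n^{5\gamma-1}.$$

The pilot (3) has the form $Cn^\nu h^\delta$ with $\delta=-4/\alpha$ and $\nu=\delta/5-\gamma$. The second term of $r_n$ comes from the interaction of the pilot bias with the $h^6$ term of $M$. It is the source of the threshold $9/10$. We note four special cases.

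*Case 1* $\Delta=0$, $q=9/2$, $\gamma=1/9$. Then $r_n=O(n^{-1/2})$. The selector is root $n$ consistent for every $C$ and every nonconstant $m\in H^{17/4}$. The index $17/4$ is the classical threshold for root $n$ estimation of $\theta_2$ (Bickel and Ritov [2]).

*Case 2* $\Delta=0$ and $\max\{1/(2q),1/(10\alpha)\}<\gamma<1/9$. Then $r_n=o(n^{-1/2})$, so the leading term of (4) involves neither $C$, $\gamma$ nor $L$. Suppose the errors are normal and $\hat\sigma^2$ is the average of $n|y_\omega|^2$ over $|\omega|>\sqrt n$. Then $\hat\sigma^2$ is asymptotically independent of $W_n$, and
$$\sqrt n\,(\hat h-h_0)/h_0\to N\Big(0,\ \frac{2}{25}+\frac{4\sigma^2\theta_4}{25\theta_2^2}\Big).$$
For smooth $m$, this variance is the Cramér–Rao bound for $\log c_0$, at $t=0$, in the normal model with mean $m+tm^{(4)}$ and unknown $(t,\sigma^2)$.

*Case 3* $\Delta=1$. The conclusions of case 2 hold if $1/9$ is replaced by $1/10$, which requires $\alpha>1$ and $q>5$. At $\alpha=1$, $q=5$, $\gamma=1/10$ the rate is still $n^{-1/2}$.

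*Case 4* The Gaussian pilot is of type $(2,4)$. With $\Delta=0$ and $\gamma=2/17$ we recover the rate $n^{-8/17}$ of [10].

## 3. THE PROPOSED PILOT KERNELS

**PROPOSITION 1** *For every $0<\alpha<2$ there is a symmetric, strictly positive density $L$ satisfying A2 and A4, such that $\lambda$ has bounded support and $\phi(t)=1-|t|^\alpha$ near zero. It is of type $(\alpha,q)$ for every $q$.*

Positive definite functions with prescribed power behaviour near zero are also used in simulation; see Stein [15]. Here it is the square root of $1-|t|^\alpha$ that has to be extended.

For these kernels, Poisson summation gives, as soon as $ng$ is large,
$$\hat m_g(x)=(ng)^{-1}\sum_jY_j\sum_{l\in\mathbb Z}L\{(x-x_j+l)/g\}.$$
So the pilot is the ordinary periodic kernel estimator, with positive weights that sum to one.

There is also a kernel in closed form. With $z=1/(1+x^2)$, let
$$L(x)=\frac{z}{256\pi}\,\big(64+52z-379z^2+3212z^3-2544z^4\big).\tag{5}$$
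It is positive, because $3212z^3-2544z^4\ge668z^3$ and $379z^2-668z^3<19$ on $[0,1]$. The inverse transform of $|t|^je^{-|t|}$ is $\pi^{-1}j!\,\mathrm{Re}(1-ix)^{-j-1}$, from which one finds
$$\lambda(t)=e^{-|t|}\Big(1+\frac34|t|+\frac7{32}t^2+\frac1{384}|t|^3-\frac{53}{2048}t^4\Big).$$
For $t\ge0$, the bracket is the Taylor polynomial of degree four of $e^t(1-t/2)^{1/2}$. Hence (5) is a density of type $(1,5)$ satisfying A2 and A4. By Theorem 1, the choice
$$g=Cn^{-9/10}h^{-4}$$
is root $n$ consistent for both values of $\Delta$, every $C>0$ and every nonconstant $m\in H^{9/2}$. With $\Delta=0$ and $1/10<\gamma<1/9$, the same kernel falls under case 2.

## 4. THE NECESSITY OF HEAVY TAILS

One might hope to keep a standard pilot kernel and to choose a better function of $h$ than a power. We call $g=G_n(h)$ a *regular link* if $G_n$ is deterministic and positive, and the first two derivatives of $\log G_n$ with respect to $\log h$ are continuous and bounded uniformly in $n$ and $h$. The size of $G_n$ is unrestricted. Every factorization $Cn^\nu h^\delta$ is a regular link.

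A selector *has rate $\rho_n$ on $H^\beta$* if $(\hat h-h_0)/h_0=O_p(\rho_n)$ for each nonconstant $m\in H^\beta$. No uniformity in $m$ is required.

**THEOREM 2** *Assume A1–A4 and normal errors. The following are equivalent.*

*(a) $L$ is of type $(\alpha,9/2)$ for some $9/10\le\alpha<2$.*

*(b) There are $\nu,\delta$ such that, for every $C>0$, the selector with $\Delta=0$ and $g=Cn^\nu h^\delta$ has rate $n^{-1/2}$ on $H^{17/4}$.*

*(c) For some $\Delta,C,\nu,\delta$ and some $\beta$, however large, the selector with $g=Cn^\nu h^\delta$ has rate $n^{-1/2}$ on $H^\beta$.*

*(d) For some $\Delta$ and some regular link, the selector has rate $n^{-1/2}$ on $H^{17/4}$.*

*The implications (c)⇒(a) and (d)⇒(a) do not need A4. Every kernel satisfying (a) has infinite variance.*

In particular, on $H^{17/4}$ a regular link can give the root $n$ rate only when a power of $h$ already does. For the usual kernels the exact limit is as follows.

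**THEOREM 3** *Assume A1–A3 and normal errors, and let $L$ have a finite fourth moment. If the selector has rate $\rho_n$ on $H^\beta$ for some $\Delta$, some regular link and some $\beta$, then $\liminf n^{8/17}\rho_n>0$.*

Case 4 shows that this bound is attained. There is no conflict with [10, 11], where the constant $C$ depends on the unknown curve. Theorem 3 shows that, in our setting, such dependence cannot be avoided with light-tailed kernels and regular links.

## 5. DENSITY ESTIMATION

No periodicity is needed in the setting of [11]. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R$. Put $y_\omega=n^{-1}\sum e^{-i\omega X_j}$, $\mu_\omega=Ey_\omega$ and $\theta_2=\int(f'')^2$. Over $I_n$, let $h_0$ minimize the mean integrated squared error of the kernel density estimator, and let $\hat h$ minimize
$$\frac{R(K)}{nh}+\frac1{2\pi}\int Q(h\omega)\phi(g\omega)\Big\{|y_\omega|^2-\frac{1-\Delta}n\Big\}d\omega .$$

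**THEOREM 4** *Let $K,L,g,\beta$ and $r_n$ be as in Theorem 1, and suppose $\int|\omega|^{2\beta}|\mu_\omega|^2d\omega<\infty$. Then*
$$\frac{\hat h-h_0}{h_0}=-\frac2{5n\theta_2}\sum_{j=1}^n\{f^{(4)}(X_j)-\theta_2\}+O_p(r_n)+o_p(n^{-1/2}).$$

Whenever $r_n=o(n^{-1/2})$, the asymptotic variance is $\frac4{25}\{\theta_2^{-2}\int(f^{(4)})^2f-1\}$. This is the bound of Fan and Marron [5], and it is attained for every $C$.

## 6. CONCLUDING REMARKS

With a light-tailed pilot, factorization removes one bias term, and the next one has to be offset by an estimated constant. With a suitable heavy-tailed pilot, factorization alone gives the root $n$ rate.

The cancellation relies on translation invariance, and we make no claim for weighted criteria or for the trimmed criterion of [9, 10]. The converse results concern criterion (1) with a deterministic pilot. They do not cover rules that estimate constants or combine several pilots. Finally, the results are asymptotic. The constant $C$ will matter in finite samples, and we have not studied this by simulation.

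## APPENDIX: PROOFS

### Preliminaries

Write $u=n^{1/5}h$ and $\partial=h\,d/dh$. Derivatives in $h$ include the dependence of $g$ on $h$. The sign $\lesssim$ hides a constant that does not depend on $n$, $h$ or the frequency.

By A1, $Q$ and $DQ$ are bounded, and $|D^jQ(t)|\lesssim t^4$ for $j\le2$. As $t\to0$,
$$D^jQ(t)\sim4^{j-1}K_2^2t^4,\qquad \frac{4Q(t)}{DQ(t)}=1+\zeta t^2+o(t^2),\quad\zeta=\frac{K_4}{12K_2}>0.\tag{6}$$
Hence $|DQ(t)-4Q(t)|\lesssim t^6$ for all $t$.

By A2, $s\mapsto\phi(e^s)$ has limits at $\pm\infty$ and a bounded second derivative. So $D\phi$ is bounded and tends to zero at $0$ and at $\infty$. Also $\phi(t)=E\cos tU$, where $U$ is the difference of two independent variables with density $L$. Fatou's lemma gives $1-\phi(t)\gtrsim t^2$ near zero.

**LEMMA 1** *Assume A2, and suppose $\phi+(\delta/4)D\phi=1+O(t^q)$ for some real $\delta$ and some $q>2$. Then $\delta=-4/\alpha$ with $0<\alpha\le2$, and for some $a>0$,*
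$$\phi(t)=1-at^\alpha+O(t^q),\qquad D\phi(t)=-a\alpha t^\alpha+O(t^q).\tag{7}$$
*If $q>4$, then $\alpha<2$ and $L$ has infinite variance.*

*Proof.* Put $P=1-\phi$. Since $P\gtrsim t^2$, we have $\delta\ne0$. With $\alpha=-4/\delta$ the hypothesis reads $D(t^{-\alpha}P)=O(t^{q-\alpha})$.

If $\alpha<0$, integration from $0$ gives $P=O(t^q)$. If $\alpha>2$, decrease $q$ so that $2<q<\alpha$ and integrate from $1$, with the same conclusion. Both contradict $P\gtrsim t^2$. So $0<\alpha\le2$, and integration gives (7), where $a>0$ for the same reason.

Finally,
$$4P(t)-P(2t)=2E(1-\cos tU)^2\ge2P(t)^2\gtrsim t^4 .$$
If $\alpha=2$, the left side is $O(t^q)$, so $q\le4$. A finite variance implies $P=O(t^2)$ and hence $\alpha=2$. ∎

Let $\beta\ge17/4$. The aliasing formula $\mu_\omega=\sum_l(-1)^lm_{\omega+2\pi ln}$ and the Cauchy–Schwarz inequality give $\sum|\mu_\omega-m_\omega|^2\lesssim n^{-2\beta}\|m\|_\beta^2$. Therefore
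$$\sum|\omega|^{2\beta}|\mu_\omega|^2\lesssim\|m\|_\beta^2,\qquad\sum\omega^8|\mu_\omega-m_\omega|^2\to0.\tag{8}$$

Put $F=n^{4/5}M$ and $F_0(u)=\sigma^2R(K)/u+K_2^2\theta_2u^4/4$. Let $j\le2$. Riemann sums give $n^{4/5}\partial^jv\to(-1)^jR(K)/u$. Together with (6) and (8), this shows that $\partial^jF\to\partial^jF_0$ uniformly on compact sets of $u>0$. Keeping only low frequencies gives $v\gtrsim1/(nh)$ and $F\gtrsim u^{-1}+u^4$ on $I_n$.

Since $\partial^2F_0>0$, the minimizer $h_0$ is unique for large $n$, and $n^{1/5}h_0\to c_0$. These statements about $F$ and $h_0$ hold uniformly on bounded subsets of $H^\beta$ on which $\theta_2$ is bounded away from zero. On such a set, $h_0$ is therefore continuous in $m$ for all large $n$.

We shall use the weights
$$A_\omega(h)=n^{4/5}Q(h\omega),\qquad B_\omega(h)=A_\omega(h)\phi(g\omega).$$

### Proof of Theorem 1

For deterministic weights $w_\omega$, real and even in the second formula,
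$$E\Big|\sum w_\omega e_\omega\Big|^2\lesssim\frac1n\sum|w_\omega|^2,\qquad E\Big\{\sum w_\omega\Big(|e_\omega|^2-\frac{\sigma^2}n\Big)\Big\}^2\lesssim\frac1{n^2}\sum w_\omega^2.\tag{9}$$
The first bound follows from orthogonality. The second is the bound $\mathrm{var}(\varepsilon^TS\varepsilon)\lesssim\mathrm{tr}\,S^2$ for a symmetric matrix $S$ with eigenvalues $w_\omega/n$. For a $C^1$ function $Z$ of $\log u$ on a compact interval, with $L^2$ norms,
$$\sup Z^2\lesssim\|Z\|^2+\|Z\|\,\|\partial Z\|.\tag{10}$$

Decompose
$$n^{4/5}(\hat M-M)=(\hat\sigma^2-\sigma^2)n^{4/5}v+T_1+T_2+T_3+T_4,$$
where
$$T_1=\sum(B_\omega-A_\omega)|\mu_\omega|^2,\qquad T_2=2\sum B_\omega\bar\mu_\omega e_\omega,$$
$$T_3=\sum B_\omega(|e_\omega|^2-\sigma^2/n),\qquad T_4=\{\sigma^2-(1-\Delta)\hat\sigma^2\}\,n^{-1}\sum B_\omega .$$

*Local bounds.* The following hold uniformly on compact sets of $u>0$. By A2 and A4,
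$$|\partial^jB_\omega|\lesssim\omega^4(1+n^{-\gamma}|\omega|)^{-6},\qquad j\le2 .$$
Hence (9) and (10) give, for $j=0,1$,
$$\partial^jT_2=O_p(n^{-1/2}),\quad\partial^jT_3=O_p(n^{9\gamma/2-1}),\quad\partial^jT_4=O_p\{(\Delta+n^{-1/2})n^{5\gamma-1}\}.$$

For fixed $\omega$ we have $\partial B_\omega\to K_2^2u^4\omega^4$. Let $Z=\partial T_2-2K_2^2u^4W_n$. By (8), (9) and dominated convergence, $E\|Z\|^2=o(1/n)$ and $E\|\partial Z\|^2=O(1/n)$. So (10) gives
$$\partial T_2=2K_2^2u^4W_n+o_p(n^{-1/2}).$$

Dominated convergence gives $T_1\to0$. For its derivative, put $\psi=\phi-D\phi/\alpha$. Since $\partial\log g=-4/\alpha$,
$$\partial(B_\omega-A_\omega)=4A_\omega\{\psi(g\omega)-1\}+(\partial A_\omega-4A_\omega)\{\phi(g\omega)-1\}.$$
Both $\phi$ and $\psi$ are bounded. By (2), (6) and (7), the right side is therefore $O(g^q|\omega|^{4+q}+h^2g^\alpha|\omega|^{6+\alpha})$. As $\alpha\le2$, (8) yields
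$$\partial T_1=O(n^{-q\gamma}+n^{-2/5-\alpha\gamma}).$$

*Consistency.* On all of $I_n$,
$$d(h)\lesssim\min\{h^4/(ng^5),\,1/(ng)\}.$$
For $u\le1$ this gives $d/h^4\lesssim n^{5\gamma-1}\to0$. For $u\ge1$ it gives $d/h^4\lesssim n^{\gamma-1/5}u^{4/\alpha-4}$. This tends to zero if $\alpha\ge1$. Otherwise it is at most $n^{-4/45}u^{4/9}=h^{4/9}$. Thus $d=o(h^4)$ uniformly on $I_n$.

The terms of the middle sum in (1) are nonnegative. For $u\ge1$, retain one fixed frequency $\omega\ne0$ with $m_\omega\neq0$. For $u\le1$, drop the sum. It follows that, with probability tending to one, $n^{4/5}\hat M\gtrsim\max(u^{-1},u^4)$ on $I_n$. By the local bounds, $n^{4/5}\hat M\to F_0$ in probability, uniformly on compact sets. Hence $n^{1/5}\hat h\to c_0$ in probability.

*Expansion.* Put $\Theta=K_2^2\theta_2c_0^4=\sigma^2R(K)/c_0$, so that $\partial^2F_0(c_0)=5\Theta$. The equations $\partial\hat M(\hat h)=0=\partial M(h_0)$ give
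$$\{5\Theta+o_p(1)\}\log\frac{\hat h}{h_0}=\Theta\Big(\frac{\hat\sigma^2-\sigma^2}{\sigma^2}-\frac{2W_n}{\theta_2}\Big)+O_p(r_n)+o_p(n^{-1/2}).$$
This proves (4). The Lindeberg theorem applies to any fixed finite part of the sum $\sqrt n\,W_n$, and (8) and (9) control the rest. This proves the limit law of $W_n$. ∎

### Proof of Proposition 1

Let $\eta$ be a compactly supported $C^\infty$ characteristic function of a symmetric density, and put $\lambda_0(t)=\eta(t)\exp(-|t|^\alpha/2)$. The symmetric $\alpha$-stable density is continuous, positive and asymptotic to a positive multiple of $|x|^{-1-\alpha}$ (see [3]). So the density $L_0$ with transform $\lambda_0$ satisfies $L_0(x)\asymp(1+|x|)^{-1-\alpha}$.

Let $\chi$ be even, smooth, supported in $[-1,1]$ and equal to one near zero. For $0<\tau<1/2$ define
$$\lambda=\lambda_0+w,\qquad w(t)=\chi(t/\tau)\{(1-|t|^\alpha)^{1/2}-\lambda_0(t)\}.$$
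With $\alpha'=\min(2\alpha,2)>\alpha$, we have, uniformly in $\tau$,
$$|w^{(j)}(t)|\lesssim|t|^{\alpha'-j}\,1\{|t|\le\tau\}\le\tau^{\alpha'-\alpha}|t|^{\alpha-j},\qquad t\neq0,\ j\le3 .$$

The inverse transform of $w$ is then $O\{\tau^{\alpha'-\alpha}(1+|x|)^{-1-\alpha}\}$. For $|x|\le1$ this is immediate. For $|x|>1$, split the integral with the cutoff $\chi(xt)$, bound the inner part directly, and integrate the outer part by parts three times.

For small $\tau$, the inverse transform of $\lambda$ is thus positive and integrable, with integral $\lambda(0)=1$. Moreover $\lambda$ has bounded support and is smooth away from zero, and $\lambda^2=1-|t|^\alpha$ near zero. ∎

### A comparison lemma

The converse results rest on the next lemma. It says that an accurate selector must give nearly the right relative weight to each frequency, and that its pilot bandwidth cannot be too small. The second part uses an undetectable high frequency perturbation, in the spirit of [2, 6].

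**LEMMA 2** *Assume A1–A3, normal errors and a regular link. Suppose that, along a sequence of sample sizes, the selector has rate $\rho_n$ on $H^\beta$, where $\beta\ge17/4$ and $n^{-1/2}\le\rho_n\le n^{-2/5}$. Then there is $u_*>0$ with the following property. Put $h_n=u_*n^{-1/5}$, $g_n=G_n(h_n)$, $\delta_n=\partial\log G_n(h_n)$ and*
$$\Psi_n(\omega)=\frac{\partial B_\omega(h_n)}{\partial A_\omega(h_n)}=\phi(g_n\omega)+\delta_n\frac{Q(h_n\omega)}{DQ(h_n\omega)}D\phi(g_n\omega).$$
*For large $n$ in the sequence,*
$$|\Psi_n(\omega)-\Psi_n(2\pi)|\lesssim\rho_n\omega^{2\beta-4},\qquad\omega\in2\pi\mathbb Z,\ 0<\omega\le n^{1/6},\tag{11}$$
$$g_n\to0,\qquad g_n\gtrsim(n\rho_n)^{-2/9}.\tag{12}$$

*Proof. Step 1: the pilot bandwidth tends to zero.* Suppose $G_n(n^{-1/5})$ is bounded away from zero along a subsequence. By regularity, so is $G_n$ on $1/2\le u\le2$. Take for $m$ a sinusoid of fixed frequency $\omega_1$, scaled so that $c_0=1$.

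Since $\phi(t)\lesssim t^{-2}$, both $d(h)$ and $\sum Q(h\omega)\phi(g\omega)|e_\omega|^2$ are $O_p(1/n)$, uniformly on this range. Hence
$$n^{4/5}\hat M=\sigma^2R(K)/u+O(\omega_1^{-2})+o_p(1).$$
For large $\omega_1$, with probability tending to one, the value at $u=2$ is below all values on $[1/2,3/2]$. This contradicts $\hat h/h_0\to1$. So $G_n\to0$ uniformly on compact sets of $u$.

*Step 2: uniformity on a ball.* Take a closed ball in $H^\beta$ on which $\theta_2$ is bounded away from zero. Choose $n_1$ so that $h_0$ is continuous on it for $n\ge n_1$. For an integer $\Lambda$, consider the set of $m$ in the ball with
$$P_m\{|\log(\hat h/h_0)|>\Lambda\rho_n\}\le0.01\quad\text{for all }n\ge n_1\text{ in the sequence}.\tag{13}$$
This set is closed by Fatou's lemma, and the union over $\Lambda$ is the whole ball. By Baire's theorem, (13) holds with a single $\Lambda$ on some open ball $\mathcal B$.

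Choose a trigonometric polynomial $m^*\in\mathcal B$ with $m^*_{2\pi}\ne0$, and let $u_*=c_0(m^*)$. Multiplying $m^*$ by a factor that tends to one, we obtain $m^0\in\mathcal B$ whose optimal bandwidth is exactly $h_n$.

*Step 3: two coupled samples.* Let $4\pi\le\omega\le n^{1/6}$. On this range, and at $2\pi$, we have $\partial A_\omega(h_n)\asymp\omega^4$. Define $m^1$ by changing only the moduli of the coefficients of $m^0$ at $\pm\omega$ and $\pm2\pi$:
$$|m^1_\omega|^2=|m^0_\omega|^2+x,\qquad|m^1_{2\pi}|^2=|m^0_{2\pi}|^2-x\frac{\partial A_\omega(h_n)}{\partial A_{2\pi}(h_n)}+z .$$
Here $x$ is $0$ or $\tau\omega^{-2\beta}$, and $z=\pm\Lambda_1\rho_n$. For a small fixed $\tau>0$ and any fixed $\Lambda_1$, we have $m^1\in\mathcal B$ for large $n$, uniformly in $\omega$.

Under $m^1$ we have $\partial F(h_n)=2z\,\partial A_{2\pi}(h_n)$. Since $\partial^2F\asymp1$, the number $\log\{h_0(m^1)/h_n\}$ has the sign of $-z$ and is of exact order $|z|$. Fix $\Lambda_1$ so large that its modulus exceeds $2\Lambda\rho_n$.

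Take any two data sets $y^0,y^1$, with criteria $\hat M^0,\hat M^1$ and minimizers $\hat h^0,\hat h^1$. Let $\mathcal E$ be the event that $|\log\{\hat h^i/h_0(m^i)\}|\le\Lambda\rho_n$ for $i=0,1$. On $\mathcal E$, the difference $\hat h^1-\hat h^0$ has the sign of $-z$.

Put $\Gamma=n^{4/5}(\hat M^1-\hat M^0)$. Minimality gives $\Gamma(\hat h^1)\le\Gamma(\hat h^0)$. By the mean value theorem, on $\mathcal E$,
$$z\,\partial\Gamma(\bar h)\ge0\quad\text{for some }\bar h\text{ with }|\log(\bar h/h_n)|\lesssim\rho_n.\tag{14}$$

In both applications below, A3 shows that the two variance estimates differ by $O_p(n^{-2})$. The quantities $\partial v$ and $\partial d$ are averages of bounded terms. So this difference contributes only $O_p(n^{-6/5})$ to $\partial\Gamma$.

*Step 4: proof of (11).* Take $x=\tau\omega^{-2\beta}$, and add the same errors to $m^0$ and $m^1$. By (13), $P(\mathcal E)\ge0.98$.

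Near $h_n$ we have $|\partial B_\omega|+|\partial^2B_\omega|\lesssim\omega^4$. Also $\omega^4|m^1_\omega-m^0_\omega|\le\omega^4\sqrt x\lesssim1$. Hence the products of signal and noise contribute $O_p(n^{-1/2})$ to $\partial\Gamma$, and replacing $\bar h$ by $h_n$ in the remaining terms costs $O(\rho_n)$. Thus
$$\partial\Gamma(\bar h)=2x\,\partial A_\omega(h_n)\{\Psi_n(\omega)-\Psi_n(2\pi)\}+O_p(\rho_n),$$
with bounds in probability that do not depend on $\omega$. The first term is deterministic. Using (14) with each sign of $z$ shows that it is $O(\rho_n)$. This is (11).

*Step 5: the lower bound in (12).* If it fails, then along a subsequence there are integers $T\to\infty$ with
$$Tg_n\to0,\qquad T=o(n^{1/6}),\qquad T^{9/2}/(n\rho_n)\to\infty .$$
Take $x=0$ and $z<0$. Use the same errors in both samples, except that in $y^1$ the coefficients $e_{2\pi k}$ with $T<|k|\le2T$ are multiplied by $(1+T^{-1/2})^{1/2}$.

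The $e_\omega$ with $\omega>0$ are independent circular complex normal variables. So the likelihood ratio of the law of $y^1$ with respect to $P_{m^1}$ has second moment $(1-1/T)^{-T}\le4$. By (13) and the Cauchy–Schwarz inequality, $P(\mathcal E)\ge1-0.01-0.2$.

On the modified band both signals vanish. There $g\omega\to0$ and $h\omega\to0$, so $\partial B_\omega\sim\partial A_\omega\asymp\omega^4$, uniformly near $h_n$. Therefore, for some $c>0$,
$$\partial\Gamma(\bar h)\ge cT^{7/2}\sum_{T<k\le2T}|e_{2\pi k}|^2-O_p(\rho_n).$$
The sum equals $\{1+o_p(1)\}\sigma^2T/n$. So the right side is positive with probability tending to one, which contradicts (14). ∎

By (6), for each fixed $\omega$,
$$\Psi_n(\omega)=\phi(g_n\omega)+\frac{\delta_n}4\{1+\zeta h_n^2\omega^2+o(h_n^2)\}D\phi(g_n\omega).\tag{15}$$
We also use the fact that three distinct powers of $\omega$ are linearly independent on $\{2\pi,4\pi,6\pi\}$.

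### Proof of Theorem 2

Case 1 gives (a)⇒(b), and (b) implies both (c) and (d). The assertion about the variance follows from Lemma 1.

*(d)⇒(a).* Apply Lemma 2 with $\beta=17/4$ and $\rho_n=n^{-1/2}$. By (12), we may pass to a subsequence on which $\delta_n\to\delta$ and $(n^{1/9}g_n)^{-9/2}\to\ell<\infty$.

Fix $t>0$ and choose frequencies $\omega=O(n^{1/9})$ with $g_n\omega\to t$. Then $h_n\omega\to0$ and $\Psi_n(2\pi)\to1$, so (11) gives
$$|\phi(t)+(\delta/4)D\phi(t)-1|\lesssim\ell\,t^{9/2},$$
with a constant independent of $t$. The left side tends to one as $t\to\infty$, so $\ell>0$. Hence $g_n\asymp n^{-1/9}$. By Lemma 1, $L$ is of type $(\alpha,9/2)$ with $\alpha=-4/\delta\in(0,2)$.

Insert (7) into (15). For $\omega\in\{2\pi,4\pi,6\pi\}$,
$$\Psi_n(\omega)=1-a\Big(1+\frac{\alpha\delta_n}4\Big)g_n^\alpha\omega^\alpha+a\zeta h_n^2g_n^\alpha\{\omega^{\alpha+2}+o(1)\}+O(n^{-1/2}).$$
Take a linear combination of these three values that annihilates $1$ and $\omega^\alpha$ but not $\omega^{\alpha+2}$. By (11) it is $O(n^{-1/2})$. Thus $n^{-2/5-\alpha/9}\lesssim n^{-1/2}$, that is, $\alpha\ge9/10$.

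*(c)⇒(a).* We may assume $\beta\ge17/4$. In Lemma 2 we now have $\delta_n=\delta$ and $g_n=C'n^{-\gamma}$, and (12) gives $0<\gamma\le1/9$. Put
$$p=1/(2\gamma)\ge9/2,\qquad t_n=2\pi g_n,\qquad\psi=\phi+(\delta/4)D\phi .$$
Then $n^{-1/2}$ is a constant multiple of $t_n^p$, and $h_n^2$ is a constant multiple of $t_n^{4p/5}$. By (11) and (15), there is $c>0$ such that, for $k=2,4$ and $t=t_n$,
$$\psi(kt)-\psi(t)=-c\,\delta\,t^{4p/5}\big[\{k^2+o(1)\}D\phi(kt)-\{1+o(1)\}D\phi(t)\big]+O(t^p).\tag{16}$$
This extends to all $t\downarrow0$, because $\log(t_n/t_{n+2})=O(t_n^{2p})$ and $D\phi$, $D^2\phi$ are bounded.

Sum (16) with $k=2$ over $t/2,t/4,\dots$. This gives $\psi=1+O(t^{4p/5})$. As $4p/5>2$, Lemma 1 shows that $\delta=-4/\alpha$ with $0<\alpha\le2$, and that $D\phi\sim-a\alpha t^\alpha$. Put $b=\alpha+4p/5$. Then (16) becomes
$$\psi(kt)-\psi(t)=c't^b\{k^{\alpha+2}-1+o(1)\}+O(t^p),\qquad c'\ne0.\tag{17}$$

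Suppose $b<p$. Writing the increment from $t$ to $4t$ as the sum of two increments with $k=2$ gives
$$4^{\alpha+2}-1=(2^b+1)(2^{\alpha+2}-1).$$
This forces $b=\alpha+2$, which is false. So $b\ge p$, that is, $\alpha\ge p/5\ge9/10$.

Summing (17) dyadically now gives $\psi=1+O(t^p)$. Lemma 1 gives $\alpha<2$. ∎

### Proof of Theorem 3

Suppose $n^{8/17}\rho_n\to0$ along a subsequence. We may assume $\rho_n\ge n^{-1/2}$ and $\beta\ge17/4$, so Lemma 2 applies. By (12), $h_n=o(g_n)$.

Since $EU^4<\infty$, there are $a,b>0$ with
$$\phi(t)=1-at^2+bt^4+o(t^4),\qquad D\phi(t)=-2at^2+4bt^4+o(t^4).$$
By (15), for fixed $\omega$,
$$\Psi_n(\omega)=1-a(1+\delta_n/2)g_n^2\omega^2+b(1+\delta_n)g_n^4\omega^4+o(g_n^4).$$
Now (11) and the linear independence of $1,\omega^2,\omega^4$ give
$$|1+\delta_n/2|\,g_n^2+|1+\delta_n|\,g_n^4\lesssim\rho_n+o(g_n^4).$$
One of the two moduli is at least $1/3$, so $g_n^4\lesssim\rho_n$. With (12) this gives $(n\rho_n)^{-8/9}\lesssim\rho_n$. Hence $\rho_n\gtrsim n^{-8/17}$, a contradiction. ∎

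### Proof of Theorem 4

In the proof of Theorem 1, replace sums by $(2\pi)^{-1}\int d\omega$ and put $\sigma^2=\hat\sigma^2=1$. Four points need checking.

First, the mean integrated squared error contains the additional term $-(2\pi n)^{-1}\int\kappa(h\omega)^2|\mu_\omega|^2d\omega$. This term is $O(1/n)$, and its first two $\partial$-derivatives are $O(h^2/n)$. It therefore contributes $O(n^{-3/5})$ to $\partial F$, which is negligible.

Second, we need (9). The smoothness assumption implies that $f$ is bounded. Let $\check w$ be the inverse transform of $w$. The linear statistic is the centred average of the $\check w(-X_j)$. It is defined for every $w\in L^2$ and has variance at most $\|f\|_\infty\|\check w\|_2^2/n$.

For real, even $w\in L^1\cap L^2$, the quadratic statistic is
$$\frac1{2\pi}\int w|e_\omega|^2d\omega=\frac1{n^2}\sum_{i,j}H(X_i,X_j),$$
where
$$H(x,x')=\check w(x-x')-\check w*f(x)-\check w*f(x')+\int(\check w*f)f .$$
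The kernel $H$ is degenerate, so the off-diagonal part has second moment at most $2\|f\|_\infty\|\check w\|_2^2/n^2$. The diagonal part differs from $\check w(0)/n$ by at most $3\|f\|_2\|\check w\|_2/n$. This proves (9).

Third, in the consistency argument, retain a fixed interval of nonzero frequencies on which $|\mu_\omega|\ge1/2$, in place of a single frequency.

Fourth, $W_n$ becomes $n^{-1}\sum\{f^{(4)}(X_j)-\theta_2\}$, because $\int f^{(4)}f=\theta_2$.

The remaining bounds are unchanged. ∎
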